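# AVERAGING RANDOM PROJECTIONS ONTO SETS THAT DO NOT MEET: A LOGARITHMIC BATCH THRESHOLD AND ITS GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Incremental Constraint Averaging Projection Method (ICAPM) follows each stochastic gradient step with an average of $M_k$ random projections. We ask how fast $M_k$ must grow when the constraints have no common point and the target is the best least-squares compromise. For polyhedral, convex quadratic and all other convex analytic constraints, nondecreasing batches give almost sure convergence if and only if $M_k/\log k\to\infty$. The threshold does not depend on the stepsizes. We identify the geometric property responsible and prove that, under a nondegeneracy condition, it is also necessary. With stepsizes $1/k$, power cones produce every threshold $k^b$ with $0<b\le1$, and the second-order cone is the worst of all convex sets. For polyhedra, the exact almost sure order of the squared error is $\log k/M_k$.

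**Index Terms**— Random Projection Method, Inconsistent Constraints, Hierarchical Optimization, Batch Size

## 1. INTRODUCTION

Liu, Gu and Wang [1] introduced ICAPM to minimize a convex function $F$ over an intersection of many convex sets $X_\omega$. They let the number $M_k$ of averaged projections grow in order to stabilize the iterates, although their convergence theorem already holds with $M_k=1$. Like later analyses [2, 3], it assumes that the intersection is nonempty.

Constraints built from data often have no common point. A single mislabeled example can make the SVM problem of [1] infeasible. The natural problem is then

$$\min_x F(x)\quad\text{s.t. } x\in S:=\arg\min P,\qquad P(x)=\tfrac12\mathbf E\,\mathrm{dist}^2(x,X_\omega).\tag{1}$$

Methods that average all the projections are classical here [4, 5]. A sampled average, however, carries noise of size $M_k^{-1/2}$ that does not vanish on $S$ and is not multiplied by the stepsize $\alpha_k$. Growing batches thus become indispensable. How fast must they grow?

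Without an objective, random projections converge in distribution [6], and a stochastic proximal gradient method finds some point of $S$ [7]. The closest result on selecting the right point is due to Iiduka [8]. It covers $F(x)=\frac12\|x-x_0\|^2$ and general nonexpansive maps, and gives mean-square convergence when $M_k\ge\alpha_k^{-2}$ and $\sum M_k^{-1/2}<\infty$. The related methods in [9, 10] damp the noise by under-relaxation, and require its variance to be summable or $o(\alpha_k)$. For $\alpha_k=1/(k+1)$, these conditions correspond to batches growing faster than $k^2$ and $k$, respectively.

We show that for the usual constraint sets no relation between $M_k$ and $\alpha_k$ is needed. For example, $M_k\approx\log k\log\log k$ suffices, even though the noise then exceeds the gradient step by a factor of nearly $k$. The reason is that these sets look like cylinders along $S$. We prove that this property characterizes the logarithmic threshold under a nondegeneracy condition, find exact thresholds for cones that lack it, and give the exact rate for polyhedra.

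**Outline** Section 2 fixes notation. Section 3 states the algorithm and defines cylindrical constraints. Section 4 proves the main results, and Section 5 gives two applications.

## 2. PRELIMINARIES

The index $\omega$ has an arbitrary distribution, so there may be infinitely many constraints. Each $X_\omega\subset\Re^n$ is nonempty, closed and convex. Its projection $\Pi_\omega$ is measurable in $\omega$, and $\sup_\omega\|\Pi_\omega0\|<\infty$. We assume $S\neq\emptyset$ and use the following notation.

- $Q_\omega=I-\Pi_\omega$, $T=\mathbf E\,\Pi_\omega$ and $R=I-T=\nabla P$. Thus $S$ is the set of fixed points of $T$.
- $W$ is the linear subspace parallel to the affine hull of $S$, and $\mathrm{ri}\,S$ is the relative interior of $S$.
- $c$ and $C$ are positive constants that may change from line to line.

Each of the maps $A=\Pi_\omega,Q_\omega$, and every average of such maps, is firmly nonexpansive: $\|Ax-Ay\|^2\le\langle Ax-Ay,x-y\rangle$. For $z,z'\in S$ this gives $\mathbf E\|Q_\omega z-Q_\omega z'\|^2\le0$. After discarding a null set of indices, the *residual* $r_\omega=Q_\omega z$ therefore does not depend on $z\in S$. It is bounded and centered. It is also orthogonal to $W$, because it is normal to $X_\omega$ at every point of $S-r_\omega$.

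Let $L\subset W^\perp$ be the range of the covariance of $r_\omega$. The constraints are *inconsistent* if $\min P>0$, that is, if $L\neq\{0\}$.

We use Hoeffding's inequality and two classical lower bounds [17]. Let $Z$ be the mean of $M$ independent copies of a bounded centered vector whose covariance has range $L$.

- *Cramér's bound.* If $O$ is open in $L$ and $u\in O$, then $\liminf_M M^{-1}\log\mathbf P(Z\in O)\ge-\mathcal I(u)$, where $\mathcal I(u)\to0$ as $u\to0$ in $L$.
- *Moderate deviations.* In the scalar case with variance $\lambda>0$, $\log\mathbf P(Z>t)\sim-Mt^2/(2\lambda)$ as $t\downarrow0$ and $Mt^2\to\infty$.

## 3. ICAPM WITH INCONSISTENT CONSTRAINTS

The algorithm is that of [1]. Given a sample subgradient $g_k$ and fresh independent indices $\omega_{k,1},\dots,\omega_{k,M_k}$, it sets

$$y_{k+1}=x_k-\alpha_kg_k,\qquad x_{k+1}=T_ky_{k+1},\qquad T_k=\frac1{M_k}\sum_{i=1}^{M_k}\Pi_{\omega_{k,i}}.$$

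Put $R_k=I-T_k$, and let $N_k$ be the mean of the residuals in batch $k$. Then $T_kz=z-N_k$ for $z\in S$. So the noise moves a point of $S$ orthogonally to $S$. What matters is whether the later projections bring it back to the same place.

**Definition 1.** The constraints are *cylindrical* if every $z\in\mathrm{ri}\,S$ has an open neighborhood in $\Re^n$ on which $\nabla P\perp W$.

On such a neighborhood, almost every $Q_\omega$ also takes values in $W^\perp$. Indeed, $\langle R(x+w)-Rx,w\rangle=0$ for small $w\in W$. Firm nonexpansiveness then gives $\Pi_\omega(x+w)=\Pi_\omega x+w$, so the normal vector $Q_\omega x$ is orthogonal to $W$.

**Proposition 1.** *Suppose that each $X_\omega$ is either an affine subspace or one of finitely many sets of the form $\{h_1\le0,\dots,h_m\le0\}$, with $h_j$ convex and real analytic on $\Re^n$. Then the constraints are cylindrical.*

*Proof.* An affine $X_\omega$ contains $S-r_\omega$, so $Q_\omega\perp W$ everywhere. For the other sets, fix $z\in\mathrm{ri}\,S$. If $h_j(z-r_\omega)=0$, then $h_j$ attains its maximum over $S-r_\omega$ at a relative interior point. Hence it vanishes on $S-r_\omega$ and, by analyticity, on its affine hull. A finite convex function that is constant on a line is constant on every parallel line, so $h_j$ is invariant under translation by $W$.

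The remaining $h_j$ are negative at $\Pi_\omega x$ for $x$ near $z$. Thus $\Pi_\omega x+w\in X_\omega$ for small $w\in W$, and $Q_\omega x\perp W$. □

No constraint qualification is needed. The property of analytic functions used here is Rockafellar's faithful convexity [12].

## 4. CONVERGENCE ANALYSIS

### 4.1. Convergence

Let $\mathscr F_k$ be the history before iteration $k$, and put $\xi_k=g_k-\mathbf E[g_k|\mathscr F_k]$.

**Assumption 1.**

*(a) $F:\Re^n\to\Re$ is convex and its subgradients grow at most linearly. The solution set $X^*$ of (1) is nonempty and bounded.*

*(b) $\mathbf E[g_k|\mathscr F_k]\in\partial F(x_k)$ and $\mathbf E[\|\xi_k\|^2|\mathscr F_k]\le C$.*

*(c) $\alpha_k>0$ and $M_k$ are deterministic, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.*

We say that ICAPM *converges* if $\mathrm{dist}(x_k,X^*)\to0$ almost surely. Divide the iterations into blocks $J_\ell=\{k:\ell\le\sum_{j<k}\alpha_j<\ell+1\}$, so that $\sum_{J_\ell}\alpha_k\to1$. For $p\ge2$, consider the conditions

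$$\sum_ke^{-cM_k}<\infty\quad\text{for every }c>0,\tag{A}$$

$$\sum_{k\in J_\ell}M_k^{-p/2}\to0\quad\text{as }\ell\to\infty.\tag{B$_p$}$$

Condition (A) is familiar from variable-sample estimation [11]. It follows from $M_k/\log k\to\infty$, and is equivalent to it for nondecreasing $M_k$. Condition (B$_p$) follows from $\alpha_kM_k^{p/2}\to\infty$.

**Theorem 1 (Logarithmic Threshold).** *Let Assumption 1 hold.*

*(a) If the constraints are inconsistent and ICAPM converges, then (A) holds.*

*(b) If the constraints are cylindrical and (A) holds, then ICAPM converges.*

The proof uses two lemmas, which we will need again in Section 4.3.

**Lemma 1.** *Let $Z_k$ be independent, each the mean of $M_k$ independent copies of a fixed bounded, centered, nonzero random vector. Then $Z_k\to0$ almost surely if and only if (A) holds. Also, $\sum_{J_\ell}\|Z_k\|^p\to0$ almost surely if and only if (A) and (B$_p$) hold.*

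*Proof.* Scale so that $\|Z_k\|\le1$. Under (A), Hoeffding's inequality and Borel–Cantelli give $Z_k\to0$. Conversely, if $Z_k\to0$, then $\mathbf E\|Z_k\|^2\to0$ and so $M_k\to\infty$. Given $c$, Cramér's bound provides $\varepsilon>0$ with $\mathbf P(\|Z_k\|>\varepsilon)\ge e^{-cM_k}$ for large $k$. The second Borel–Cantelli lemma gives (A).

For the second claim, Hoeffding's inequality gives $c_0>0$ with $\mathbf E[\|Z_k\|^pe^{c_0M_k\|Z_k\|^2}]\le CM_k^{-p/2}$. Let $\lambda=c_0\min_{J_\ell}M_k$. Since $e^t\le1+te^t$, we have $\mathbf Ee^{\lambda\|Z_k\|^p}\le\exp(C\lambda M_k^{-p/2})$ for $k\in J_\ell$. Under (B$_p$), for large $\ell$,

$$\mathbf P\Big(\sum_{J_\ell}\|Z_k\|^p>\varepsilon\Big)\le e^{-\lambda\varepsilon/2}\le\sum_{J_\ell}e^{-c_0\varepsilon M_k/2},$$

which is summable by (A).

Conversely, if the block sums tend to zero, then $Z_k\to0$ and (A) holds. The inequality $e^{-t}\le1-t/2$ on $[0,1]$ and Jensen's inequality give

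$$\mathbf E\exp\Big(-\sum_{J_\ell}\|Z_k\|^p\Big)\le\exp\Big(-c\sum_{J_\ell}M_k^{-p/2}\Big).$$

The left side tends to $1$, which proves (B$_p$). □

Under (A), almost surely,

$$T_k\to T\text{ uniformly on compact sets},\qquad\|T_kx_k-Tx_k\|=o(1+\|x_k\|).\tag{2}$$

The first statement follows from convergence at rational points and nonexpansiveness. The second follows from Hoeffding's inequality applied conditionally on $\mathscr F_k$.

**Lemma 2.** *Let Assumption 1 and (A) hold. Suppose there are compact convex sets $D$, arbitrarily close to $X^*$ in Hausdorff distance, with the following property. With $q_k=\Pi_Dx_k$, almost surely for all large $k$,*

$$\mathrm{dist}^2(x_{k+1},D)\le\|y_{k+1}-q_k\|^2-\tfrac14\|R_ky_{k+1}-R_kq_k\|^2+e_k,\tag{3}$$

*where $e_k\ge0$ and $\sum_{J_\ell}e_k\to0$. Then ICAPM converges.*

*Proof.* Fix $\varepsilon>0$ and $x^*\in X^*$, and write $F^*=F(x^*)$, $P^*=P(x^*)$. The function $\max\{F-F^*,\sqrt P-\sqrt{P^*}\}$ is convex and nonnegative, and it vanishes exactly on $X^*$. It is therefore at least $c(1+\|x\|)$ when $\mathrm{dist}(x,X^*)\ge\varepsilon$. Also

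$$\|Rx\|\,\|x-x^*\|\ge P(x)-P^*\ge\big(\sqrt{P(x)}-\sqrt{P^*}\big)^2.$$

Hence there is $\eta>0$ with

$$\max\{F(x)-F^*,\|Rx\|\}\ge3\eta(1+\|x\|)\quad\text{whenever }\mathrm{dist}(x,X^*)\ge\varepsilon.\tag{4}$$

Choose $D$ within $\varepsilon$ of $X^*$, so close that $F-F^*\le\eta$ and $\|R\|\le\eta$ on $D$. Put $V_k=\mathrm{dist}^2(x_k,D)$. Expanding (3) and using that $R_k$ is nonexpansive,

$$V_{k+1}\le V_k-\alpha_kG_k-2\alpha_k\langle\xi_k,x_k-q_k\rangle+2\alpha_k^2\|g_k\|^2+e_k,$$

where

$$G_k=2\big(F(x_k)-F(q_k)\big)+\frac{\|R_kx_k-R_kq_k\|^2}{8\alpha_k}.$$

By convexity, the first term of $G_k$ is always at least $-C(1+\|x_k\|)$. If $V_k\ge4\varepsilon^2$ and $k$ is large, then (2) and (4) show that $F(x_k)-F(q_k)$ or $\|R_kx_k-R_kq_k\|$ is at least $\eta(1+\|x_k\|)$. Since $\alpha_k\to0$, in either case $G_k\ge\eta(1+\|x_k\|)$.

Let $U_k=\sqrt{1+V_k}$, which is comparable to $1+\|x_k\|$, and let $H_k=G_k/(2U_k)$. Then $H_k\ge-C$ always, and $H_k\ge\theta>0$ for large $k$ with $V_k\ge4\varepsilon^2$. Concavity of the square root gives

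$$U_{k+1}\le(1+C\alpha_k^2)U_k-\alpha_kH_k+w_k,\qquad w_k=-\frac{\alpha_k\langle\xi_k,x_k-q_k\rangle}{U_k}+2\alpha_k^2\|\xi_k\|^2+e_k.$$

With $\pi_k=\prod_{j\ge k}(1+C\alpha_j^2)\to1$, this becomes

$$\pi_{k+1}U_{k+1}\le\pi_kU_k+\pi_{k+1}(w_k-\alpha_kH_k).$$

The first term of $w_k$ is a martingale difference with summable variances. The second has summable means, and the third has vanishing block sums. So, almost surely, the sums $\sum_{k=j}^l\pi_{k+1}(w_k-\theta\alpha_k)$ tend to $-\infty$ as $l\to\infty$, and their supremum over $l\ge j$ tends to $0$ as $j\to\infty$.

The first fact forces $V_k<4\varepsilon^2$ infinitely often. The second, applied from the most recent such index, gives $\limsup V_k\le4\varepsilon^2$. Thus $\limsup\mathrm{dist}(x_k,X^*)\le3\varepsilon$. □

*Proof of Theorem 1.* (a) Let $z=\Pi_Sy_{k+1}$. Then $\|x_{k+1}-(z-N_k)\|\le\|y_{k+1}-z\|$. Since $N_k\perp W$, the point $z-N_k$ is at distance $\|N_k\|$ from $S$. Hence

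$$\|N_k\|\le\mathrm{dist}(y_{k+1},S)+\mathrm{dist}(x_{k+1},S).\tag{5}$$

If ICAPM converges, then $\alpha_kg_k\to0$ and so $N_k\to0$. Lemma 1 gives (A).

(b) We construct a set near $X^*$ that the noisy maps $T_k$ eventually leave *exactly* invariant. Fix $z_0\in\mathrm{ri}\,S$ and a small $t>0$. The set $K=(1-t)X^*+tz_0$ is a compact convex subset of $\mathrm{ri}\,S$. Put

$$D=K+\{u\in W^\perp:\|u\|\le\delta\},$$

with $\delta>0$ so small that $Q_\omega\perp W$ on $D$. For $x=z+u\in D$ we then have $T_kx\in z+W^\perp$.

Moreover, $\|Tx-z\|^2\le\|u\|^2-\|Rx\|^2$, and $Rx\ne0$ if $u\neq0$. By compactness, the maximum of $\|Tx-z\|$ over $D$ is less than $\delta$. By (2), $T_kD\subset D$ for all large $k$. Consequently

$$\mathrm{dist}^2(x_{k+1},D)\le\|T_ky_{k+1}-T_kq_k\|^2\le\|y_{k+1}-q_k\|^2-\|R_ky_{k+1}-R_kq_k\|^2.$$

This is (3) with $e_k=0$. Since $t$ and $\delta$ can be arbitrarily small, Lemma 2 applies. □

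Theorem 1 and Proposition 1 show that, for every inconsistent system of convex analytic constraints, ICAPM converges if and only if (A) holds.

### 4.2. Loss of Stability without Cylinders

Definition 1 is also necessary, provided that the noise excites every direction normal to $S$.

**Theorem 2 (Converse).** *Suppose that $L=W^\perp$ and the constraints are not cylindrical. Then there are $a\in S$ and batch sizes with $M_k/\log k\to\infty$ for which the following holds. With $F(x)=\frac12\|x-a\|^2$, exact gradients and $\alpha_k=1/(k+1)$, we have $\mathbf P(x_k\to a)=0$.*

We first show that inconsistency itself provides contraction along $L$.

**Lemma 3.** *There is $\kappa\in(0,1)$ such that $\langle Ry,y-z\rangle\ge\kappa\|\Pi_L(y-z)\|^2$ for all $y\in\Re^n$ and $z\in S$. Under (A), almost surely for all large $k$, the same holds with $R_ky-N_k$ in place of $Ry$.*

*Proof.* Normality of $r_\omega$ gives $\langle r_\omega,\Pi_\omega y-\Pi_\omega z\rangle\le0$, that is, $\langle r_\omega,y-z\rangle\le\langle r_\omega,Q_\omega y-r_\omega\rangle$. Hence

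$$\langle r_\omega,y-z\rangle_+^2\le C\|Q_\omega y-r_\omega\|^2\le C\langle Q_\omega y-r_\omega,y-z\rangle.$$

Since $r_\omega$ is centered, $v\mapsto\mathbf E\langle r_\omega,v\rangle_+^2$ is positive on the unit sphere of $L$. Under (A), its batch versions converge to it uniformly on that sphere, as in (2). Averaging the displayed inequality proves both claims. □

*Proof of Theorem 2.* After a translation and a dilation, we may assume that Definition 1 fails at $0\in\mathrm{ri}\,S$ and that $S$ contains every $s\in W$ with $\|s\|\le5$. Put $\varepsilon=1/10$.

*Step 1: a normal perturbation causes a displacement along $S$.* The map $T$ preserves balls centered at $0$. For $\|x\|\le5$ and $q=\Pi_Wx$, Lemma 3 gives

$$\|Tx-q\|^2\le\langle Tx-q,x-q\rangle\le(1-\kappa)\|x-q\|^2.$$

Also $\|Tx-x\|\le\|x-q\|$. So $T^jx$ converges to a point $\Phi(x)\in W$, with error at most $C\gamma^j$, where $\gamma=\sqrt{1-\kappa}$. The map $\Phi$ is nonexpansive, fixes the points of $W$ in its domain, and satisfies $\Phi\circ T=\Phi$.

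For $s\in W$ and $u\in W^\perp$ with $\|s\|\le4.5$ and $\|u\|\le\varepsilon$, let

$$A_u(s)=s-\Phi(s+u).$$

Each $A_u$ is monotone, and $\|A_u(s)\|\le\|u\|$.

If $\Phi=\Pi_W$ near $0$, then $\Pi_WT=\Pi_W$ near $0$, which is the cylindrical condition. So there are $(s^i,u^i)\to0$ with $A_{u^i}(s^i)\neq0$. We may assume that the directions of these vectors converge to a unit vector $v\in W$. Let $B$ be the closed unit ball of $W$ centered at $o=2v$. By monotonicity, a zero $s$ of $A_{u^i}$ satisfies $\langle A_{u^i}(s^i),s^i-s\rangle\ge0$. Since $\langle v,s\rangle\ge1$ on $B$, the map $A_{u^i}$ has no zero in $B$ for large $i$.

Now let $N$ be the mean of $M$ residuals. Put $u=-N$ if $\|N\|\le\varepsilon$, and $u=0$ otherwise. Define

$$b(s)=\mathbf EA_u(s),\qquad\psi(s)=\mathbf E\|A_u(s)\|^2.$$

For each large $i$, $\|A_u(s)\|$ is bounded away from zero for $s\in B$ and $u$ near $u^i$. Since $L=W^\perp$ and $u^i\to0$, Cramér's bound gives

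$$\min_B\psi=e^{-o(M)}.\tag{6}$$

*Step 2: the displacements accumulate.* Consider the Markov chain $s_{j+1}=s_j-A_{u_j}(s_j)$, where the $u_j$ are independent copies of $u$. Let $\mathcal A$ consist of $o$ and a finite $\frac14$-net of the sphere of radius $2$ about $o$ in $W$. Suppose that, for every $a\in\mathcal A$, the chain started at $a$ leaves the $\varepsilon$-ball about $a$ within $\tau$ steps with probability less than $1/2$. We show that $\min_B\psi\le C/\tau$, with $C$ independent of $M$.

Let $\vartheta$ be the minimum of $\tau$ and the exit time, so that $\mathbf E\vartheta\ge\tau/2$. Define a probability measure on the $\varepsilon$-ball about $a$ by $\mu_a(f)=\mathbf E\sum_{j<\vartheta}f(s_j)/\mathbf E\vartheta$. Put $\beta=\max_{a\in\mathcal A}\mu_a(\|b\|)$. Optional stopping, applied to $s_j-a$ and to $\|s_j-a\|^2$, gives

$$\|\mu_a(b)\|\le C/\tau,\qquad\mu_a(\psi)\le2\varepsilon\beta+C/\tau.\tag{7}$$

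In particular, for each fixed $q\in B$,

$$\int\langle b(s),s-q\rangle\,d\mu_a(s)\le\varepsilon\beta+C/\tau.\tag{8}$$

We now use the monotonicity of $b$ twice. Let $h=\max_B\|b\|$. Given $q\in B$ with $b(q)\ne0$, choose $a\in\mathcal A$ within $\frac14$ of $o+2b(q)/\|b(q)\|$. On the support of $\mu_a$,

$$\langle b(s),s-q\rangle\ge\langle b(q),s-q\rangle\ge\tfrac12\|b(q)\|.$$

So (8) gives $h\le2\varepsilon\beta+C/\tau$.

Next, take $s$ in the support of any $\mu_a$, with $b(s)\ne0$. Comparing it with $q=o+b(s)/\|b(s)\|\in B$ gives

$$\|b(s)\|\le\langle b(s),s-o\rangle+4h.$$

So (8) gives $\beta\le\varepsilon\beta+4h+C/\tau$. Together, $\beta\le9\varepsilon\beta+C/\tau$, and hence $\beta\le C/\tau$. Then (7) with $a=o$ yields $\min_B\psi\le C/\tau$.

By (6), there is therefore an integer $\tau=\tau_M\ge M$, with $\log\tau_M=o(M)$, such that the exit probability is at least $1/2$ for some $a\in\mathcal A$. Fix one $a$ that works for infinitely many $M$.

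*Step 3: ICAPM follows the chain.* Take a sparse sequence of these values of $M$. For each, starting at iteration $\tau^3$, run $\tau$ rounds. A round is one iteration with batch size $M$, followed by $\tau$ iterations with $M_k=(k+1)^3$. Use $M_k=(k+1)^3$ outside these disjoint stretches too. Then $M_k/\log k\to\infty$.

In each stretch, start the chain at $a$ and drive it with the residual means of the small batches. For large $M$, with probability at least $\frac12-C\tau e^{-cM}\ge\frac13$, no mean is truncated and the chain exits. These events are independent, so infinitely many of them occur almost surely.

Suppose also that $x_k\to a$. In round $j$ of such a stretch, up to the exit, compare the iterates with

$$s_j,\quad s_j+u_j,\quad T(s_j+u_j),\quad\dots,\quad T^\tau(s_j+u_j).$$

The small batch maps $s_j$ exactly to $s_j+u_j$. For the large batches, Hoeffding's inequality on a $1/k$-net gives $\sup_{\|x\|\le5}\|T_kx-Tx\|=O(1/k)$ almost surely. By nonexpansiveness, the discrepancy grows by $O(1/k)$ per iteration and by $C\gamma^\tau$ per round. Its total is

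$$\|x_{\tau^3}-a\|+O(1/\tau)+C\tau\gamma^\tau\to0.$$

Hence $\|x_k-a\|>\varepsilon/2$ infinitely often, a contradiction. □

The hypothesis $L=W^\perp$ can always be arranged by adding the constraints $\mathrm{aff}\,S\pm u$, with equal weights, for $u$ in a basis of $W^\perp$. This changes neither $S$ nor the cylindrical property.

### 4.3. Polynomial Thresholds

Without cylinders, the noise can induce a drift along $S$. This mechanism is known for smooth manifolds of minimizers [13, 14]. We now determine the batch growth needed to overcome it.

For $p\ge2$, the *$p$-cone problem* samples uniformly from two lines and a power cone in $\Re^3$, with coordinates $(s,u,w)$:

$$X_\pm=\{u=\pm1,\ w=-\tfrac32\},\qquad K_p=\{s\ge0,\ w\ge0,\ |u|^p\le p\,s^{p-1}w\}.$$

At $(s,0,-1)$ with $s\ge0$, the residuals are $(0,\mp1,\frac12)$ and $(0,0,-1)$. They sum to zero, and it follows that $S$ is this ray. We take $F(x)=\frac12\|x-(1,0,-1)\|^2$ with exact gradients.

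**Theorem 3 (Polynomial Thresholds).** *Let Assumption 1 hold.*

*(a) For arbitrary convex constraints, (A) and (B$_2$) imply that ICAPM converges.*

*(b) On the $p$-cone problem, ICAPM converges if and only if (A) and (B$_p$) hold.*

*Proof.* (a) Take $D=X^*$, $d=y_{k+1}-q_k$ and $\Delta=R_ky_{k+1}-R_kq_k$. Then $x_{k+1}-q_k=d-\Delta-N_k$. For large $k$, firm nonexpansiveness and Lemma 3 give

$$2\langle\Delta,d\rangle\ge\tfrac32\|\Delta\|^2+\tfrac\kappa2\|\Pi_Ld\|^2.$$

We also have $2|\langle N_k,d\rangle|\le\frac\kappa2\|\Pi_Ld\|^2+\frac2\kappa\|N_k\|^2$ and $\|\Delta+N_k\|^2\le\frac54\|\Delta\|^2+5\|N_k\|^2$. So (3) holds with $e_k=C\|N_k\|^2$, and Lemmas 1 and 2 apply.

(b) By Theorem 1(a), we may assume (A). Write $x_k=(s_k,u_k,w_k)$, $y_{k+1}=(s,u,w)$ and $\Pi_{K_p}y_{k+1}=(s',u',w')$. Increasing $s$ or decreasing $|u|$ preserves membership in $K_p$, so $s'\ge s$ and $|u'|\le|u|$.

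Let $\lambda_k\to1/3$ be the frequency of $K_p$ in batch $k$, and let $\nu_k\to0$ be the frequency of $X_+$ minus that of $X_-$. For large $k$,

$$|u_{k+1}-\nu_k|\le\tfrac12|u_k|,\qquad s_{k+1}-1=(1-\alpha_k)(s_k-1)+b_k,\tag{9}$$

where $b_k=\lambda_k(s'-s)\ge0$. Hence $u_k\to0$ and $\liminf s_k\ge1$.

For $s>0$, the cone is the epigraph of $\varphi(s,u)=|u|^p/(ps^{p-1})$. Thus $w'=\max\{w,\varphi(s',u')\}=w_+ +o(1)$, and $w_{k+1}=-1+\lambda_kw_+ +o(1)$. Since $w_+\le(w_k)_+$, we get $w_k\to-1$ and $\mu:=w'-w\to1$. The optimality conditions for the projection are

$$s'-s=\mu\,\frac{p-1}{p}\,\Big|\frac{u'}{s'}\Big|^p,\qquad|u|=|u'|+\mu\Big|\frac{u'}{s'}\Big|^{p-1}.$$

They give $b_k\le C|u_k|^p$ for large $k$. If $s_k\to1$, they also give $b_k\ge c|u_k|^p$, because $p\ge2$.

By the second relation in (9), $s_k\to1$ if and only if $\sum_{J_\ell}b_k\to0$. So $s_k\to1$ if and only if $\sum_{J_\ell}|u_k|^p\to0$. By the first relation and Minkowski's inequality, this is equivalent to $\sum_{J_\ell}|\nu_k|^p\to0$. Lemma 1 completes the proof. □

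Part (a) is the counterpart for ICAPM of the variance conditions in [9, 10]. Part (b) shows that a schedule works for all convex constraints exactly when it works for one problem involving the second-order cone $K_2$.

With $\alpha_k=1/(k+1)$ and $M_k=\lceil(k+1)^b\rceil$, ICAPM converges on the $p$-cone problem exactly when $b>2/p$. In particular, $M_k=k+1$ fails for $K_2$, although it spends the quadratic number of projections suggested in [1].

### 4.4. Convergence Rate

**Theorem 4 (Exact Rate).** *Let the constraints be finitely many inconsistent polyhedra. Let $F$ be $\sigma$-strongly convex with a Lipschitz gradient, and let the sample gradients be unbiased with $\|\xi_k\|\le C$. Take $\alpha_k=\alpha/(k+1)$ with $\alpha\sigma\ge1$. Take $M_k=\lceil m_k\rceil$, where $m_k$ is nondecreasing, $m_k/k$ is nonincreasing and $m_k/\log k\to\infty$. Then, almost surely,*

$$0<\limsup_{k\to\infty}\frac{M_k}{\log k}\,\|x_k-x^*\|^2<\infty.$$

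The proof measures the error in a nearly Euclidean norm that ignores pushes from nearby faces. Such norms come from the theory of the Skorokhod problem [15, 16]. We include a construction.

**Lemma 4.** *Given finitely many unit vectors $a_j$ and $\varepsilon>0$, there are $c>0$ and a norm with $\|z\|\le|z|_*\le(1+\varepsilon)\|z\|$ that has the following property. At each $z\ne0$ it has a subgradient $v$ within $\varepsilon$ of $z/\|z\|$ such that, whenever $\langle a_j,v\rangle\ne0$, the number $\langle a_j,z\rangle$ has the same sign and has absolute value at least $c\|z\|$.*

*Proof.* Let $E$ range over all intersections of the hyperplanes $a_j^\perp$, including $\Re^n$. Let $\theta$ be the smallest nonzero value of $\|\Pi_Ea_j\|$. Put $t_0=0$ and $t_{i+1}=t_i+(t_i+c)/\theta$, so that $t_n\to0$ as $c\to0$. Define

$$|z|_*=\max_E\ (1-t_{\operatorname{codim}E}^2)^{-1/2}\,\|\Pi_Ez\|.$$

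Let $\|z\|=1$, and let the maximum be attained at $E$, of codimension $i$. Comparison with $\Re^n$ gives $\|z-\Pi_Ez\|\le t_i$. Let $v$ be the gradient of the maximizing term. It is a positive multiple of $\Pi_Ez$, and the two approximation claims hold for small $c$.

If $\langle a_j,v\rangle\ne0$, then $E'=E\cap a_j^\perp$ has codimension $i+1$. Comparison with $E'$ gives

$$\langle a_j,\Pi_Ez\rangle^2=\|\Pi_Ea_j\|^2\big(\|\Pi_Ez\|^2-\|\Pi_{E'}z\|^2\big)\ge\theta^2(t_{i+1}^2-t_i^2)\ge(t_i+c)^2.$$

Since $|\langle a_j,z-\Pi_Ez\rangle|\le t_i$, the claim follows. □

*Proof of Theorem 4.* Put $\rho_k=\sqrt{\log k/m_k}$ and $d_k=x_k-x^*$. By Theorem 1, $d_k\to0$. The hypotheses give

$$\rho_k\ge c\sqrt{\log k/k},\qquad\rho_{k+1}/\rho_k\to1,\qquad\rho_k/\rho_{k+1}\le1+1/(2k).$$

*Lower bound.* For small $c$, the moderate deviation bound gives $\mathbf P(\|N_k\|>c\rho_k)\ge1/k$ for large $k$. These independent events occur infinitely often. Since $\alpha_k\|g_k\|=o(\rho_k)$, the lower bound follows from (5).

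*Upper bound.* For each polyhedron $X_i$ there is a polyhedral cone $K_i$ with $\Pi_i(x^*+d)=\Pi_ix^*+\Pi_{K_i}d$ for all small $d$ [18, Theorem 4.1.1]. With $\lambda_{k,i}$ denoting the batch frequencies, for large $k$ we therefore have

$$d_{k+1}=\sum_i\lambda_{k,i}\Pi_{K_i}(d_k-\alpha_kg_k)-N_k.\tag{10}$$

The same formula for $T$ shows that $S-x^*$ coincides with $K=\bigcap_iK_i$ near $0$. Let the vectors $a_j$ be the unit outer normals defining the $K_i$, together with an orthonormal basis of $W^\perp$ and its negatives. Then $K=\{d:\langle a_j,d\rangle\le0\ \forall j\}$, and $-\nabla F(x^*)$ is a nonnegative combination of the $a_j$.

Hoffman's bound [19] gives $\mathrm{dist}(d,K)\le C\max_i\mathrm{dist}(d,K_i)$. The frequencies are eventually bounded below, so the average in (10) contracts the distance to $K$ by a fixed factor. Hoeffding's inequality gives $\|N_k\|=O(\rho_k)$ almost surely. Hence $\mathrm{dist}(d_k,K)=O(\rho_k)$. The points $d_k$, $d_{k+1}$ and $\Pi_{K_i}(d_k-\alpha_kg_k)$ thus all lie within $O(\rho_k)$ of $\Pi_Kd_k$.

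To remove the gradient noise, set $z_k=d_k+\frac\alpha k\sum_{j<k}\xi_j$. Azuma's inequality gives $z_k-d_k=O(\rho_k)$ almost surely. Then (10) becomes

$$z_{k+1}=z_k-\alpha_k\nabla F(x^*+z_{k+1})-n_k-N_k+O(\alpha_k\rho_k),\tag{11}$$

where $n_k=\sum_i\lambda_{k,i}(I-\Pi_{K_i})(d_k-\alpha_kg_k)$. The vector $n_k$ is a combination of normals active at the projected points, and these satisfy $|\langle a_j,z_{k+1}\rangle|=O(\rho_k)$. Every $a_j$ satisfies $\langle a_j,z_{k+1}\rangle\le O(\rho_k)$.

Apply Lemma 4 with a small $\varepsilon$. Suppose that $\|z_{k+1}\|\ge C_1\rho_k$ with $C_1$ large, and let $v$ be the subgradient at $z_{k+1}$. Then $\langle a_j,v\rangle\le0$ for every $j$, with equality for the normals in $n_k$ and for those in $W^\perp$. So

$$\langle v,n_k+N_k\rangle=0,\qquad\langle v,\nabla F(x^*)\rangle\ge0.$$

Taking the inner product of (11) with $v$, and using strong convexity and the Lipschitz bound, we get

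$$|z_{k+1}|_*\le|z_k|_*-\alpha_k(\sigma-C\varepsilon)\|z_{k+1}\|+O(\alpha_k\rho_k)\le|z_k|_*-\tfrac34\sigma\alpha_k|z_{k+1}|_*.$$

Thus, for all large $k$,

$$|z_{k+1}|_*\le\max\Big\{\frac{|z_k|_*}{1+\frac34\sigma\alpha_k},\ 2C_1\rho_k\Big\}.$$

Since $\rho_k/\rho_{k+1}\le1+\frac34\sigma\alpha_k$ for large $k$, the ratio $|z_k|_*/\rho_k$ is bounded. □

For $M_k=k+1$, the squared error on inconsistent polyhedra therefore has exact order $\log k/k$ in the sense of Theorem 4. The same schedule fails to converge on the second-order cone problem.

## 5. APPLICATIONS

### 5.1. SVM with Nonseparable Data

Let the examples be $a_i$, with labels $l_i=\pm1$ and both labels present. The SVM problem of [1] minimizes $\frac12\|\phi\|^2$ subject to $l_i(\langle\phi,a_i\rangle+b)\ge1$. Here

$$P(\phi,b)=\frac1{2m}\sum_{i=1}^m\frac{\big(1-l_i(\langle\phi,a_i\rangle+b)\big)_+^2}{1+\|a_i\|^2}.$$

So $X^*$ consists of the minimizers of this weighted squared hinge loss that have the smallest $\|\phi\|$. If the data are separable, this is the maximum-margin classifier.

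By Theorem 1, any schedule satisfying (A) finds $X^*$, without a penalty parameter and without knowing whether the data are separable. On nonseparable data, no other schedule converges.

### 5.2. Consensus with Noisy Offsets

In the network problem of [1], replace agreement along an edge by $x^{(i)}-x^{(j)}=\delta$, where $\delta$ is a fresh bounded measurement of the offset between the two agents. This gives a possibly infinite family of affine constraints, which is typically inconsistent. By Proposition 1 it is cylindrical. Under Assumption 1 and (A), the agents therefore minimize their total cost over the configurations that best fit the mean offsets.

## 6. CONCLUSION

With inconsistent constraints, the batch growth that ICAPM needs is set by the geometry of the constraints along the least-squares set. Theorems 1 and 2 give a logarithmic threshold and, when $L=W^\perp$, characterize the constraints for which it holds. Theorem 3 gives exact polynomial thresholds for power cones and identifies the worst case. Theorem 4 gives the exact rate for polyhedra. We have not characterized the logarithmic threshold for non-cylindrical constraints with $L\ne W^\perp$.
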